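# THE PRICE OF NONLINEAR MODELS FOR LONG-MEMORY DATA

Claude

*Autonomous unpublished manuscript*

We study least squares estimation over an arbitrary model of pseudo-dimension $D$ when the errors are correlated. For Gaussian noise with covariance eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, the risk is at most three times the squared approximation error plus a constant multiple of $\sum_i\lambda_i\min(1,D/i)$. This sum is the order of the minimax risk of the worst model, both for independent coordinates and for stationary errors whose spectral density is decreasing and satisfies a growth condition. Its order is $(D/n)\log(en/D)$ for white noise, but $(D/n)^{2-2H}$ for fractional Gaussian noise with $1/2<H<1$, the same as for linear spaces. It follows that in the fractional Gaussian noise model with known parameters, one data-driven threshold, common to all resolution levels, attains the minimax rate over every Besov ball with $\sigma>(1/p-1/2)_+$ and over some noncompact balls. For linear processes with coefficients $O(|k|^{-(1+\alpha)/2})$, $0<\alpha<1$, the least squares bound $(D/n)^\alpha$ holds for all models if and only if the innovations have a weak moment of order $2/(1-\alpha)$.

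## 1. Introduction.

Suppose that we observe

$$y_i=f(i/n)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where the errors are centered and stationary, with correlations that decay like $|k|^{-\alpha}$, $0<\alpha<1$. Wang (1996) introduced the continuous counterpart

$$Y(dx)=f(x)\,dx+\epsilon^{\alpha}B_H(dx),\qquad x\in[0,1],\qquad \alpha=2-2H,\tag{2}$$

where $B_H$ is a fractional Brownian motion with stationary increments and $1/2<H<1$. He showed that the minimax risk over a ball of the Besov space $B^\sigma_{p,q}$ is of order

$$\epsilon^{2r},\qquad r=\frac{2\alpha\sigma}{2\sigma+\alpha},\tag{3}$$

and that it is attained by wavelet shrinkage with a separate threshold at each resolution level. His Section 7.3 records the view that, for correlated data, thresholds have to depend on the level.

One feature of Wang's theorem has no analogue for white noise. Its hypothesis, $\sigma>\alpha(1/p-1/2)$, admits the balls with $\sigma=1/p-1/2>0$. These contain a fixed multiple of every wavelet, so in white noise they cannot be estimated uniformly consistently at all. Under long memory, then, it is possible to search among infinitely many orthogonal directions at a bounded cost. This article asks how far that goes. *What does it cost to fit an arbitrary nonlinear model of dimension $D$ to long-memory data? In particular, does a wavelet estimate need to know the levels of its coefficients?*

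Earlier work relies on the structure of a particular model. Hall and Hart (1990) studied kernel estimates. Johnstone and Silverman (1997), Johnstone (1999) and Li and Xiao (2007) obtained adaptive wavelet estimates, with thresholds set level by level or block by block. Deb and Mukherjee (2024) treat general function classes in a different setting, that of randomly sampled mixing data.

The closest results are those of Caron, Dedecker and Michel (2021), extended to random design by Caron Parte, Dedecker and Michel (2026). They show that piecewise polynomials on a *regular* partition into $k$ intervals have estimation error $O((k/n)^\alpha)$. Their general theorem allows any family of linear spaces, but charges the largest eigenvalue of the covariance times the logarithmic weight of the space selected. For partitions with free break points this charge is of order $n^{-\alpha}k\log(en/k)$. Our results reduce it to $(k/n)^\alpha$ when the spectral density is $O(u^{\alpha-1})$ at frequency $u$. The gain is a factor $k^{1-\alpha}\log(en/k)$.

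Our approach is to measure a model only by its pseudo-dimension $D$, and Gaussian noise only by the eigenvalues of its covariance. The answer is the quantity

$$\Gamma(D)=\sum_{i\ge1}\lambda_i\min(1,D/i).\tag{4}$$

The first $D$ terms are the price of the worst linear space of dimension $D$. The remaining terms are the price of nonlinearity. For white noise they produce the familiar logarithm. For fractional Gaussian noise they change only the constant.

The difficulty is that the model and the eigenvectors of the noise are unrelated, and projecting a model on an eigenspace need not preserve its dimension. We therefore truncate the model at a multiple of the function $(\sum e_i^2)^{1/2}$ attached to each block of eigenvectors $e_i$, an operation that does not increase the dimension. This change of density is borrowed from Lewis (1978) and Langberg and Schulman (2010). The lower bounds use random paths in a tree, with a second moment calculation of the kind found in Arias-Castro, Candès, Helgason and Zeitouni (2008).

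Section 2 states the results for general Gaussian noise. Section 3 treats models (1) and (2), thresholding and non-Gaussian errors. Sections 4 to 6 contain the proofs, and Section 7 discusses the scope of the results.

## 2. The Gaussian noise model.

Let $\mu$ be a $\sigma$-finite measure on a space $\mathcal X$, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$. For an unknown $f\in L^2(\mu)$ we observe

$$Y(g)=\langle f,g\rangle+W(g),\qquad W(g)=\sum_i\sqrt{\lambda_i}\,z_i\langle e_i,g\rangle,\qquad g\in L^2(\mu).\tag{5}$$

Here the $e_i$ are orthonormal, the $z_i$ are independent standard normal variables, $\lambda_1\ge\lambda_2\ge\cdots\ge0$ and $\lambda_1>0$. A finite list of eigenvalues is extended by zeros.

Model (2) is of this form with Lebesgue measure. So is (1) with Gaussian errors, when $\mu$ puts mass $1/n$ at each design point. The $\lambda_i$ are then the eigenvalues of $\Sigma/n$, where $\Sigma$ is the covariance matrix of the errors. Passing to the coefficients in any orthonormal basis gives another model of the form (5), with counting measure and the same eigenvalues.

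### 2.1. *Models and their dimension.*

A *model* $\mathcal F$ is a nonempty set of square integrable functions on $\mathcal X$. To avoid questions of measurability we assume that it lies in the linear span of countably many functions, and we take $W$ to be linear on this span. All suprema below can then be restricted to countable sets. This is no restriction in (1). In (2), a general class is replaced by a countable dense subset.

Pairs $(x_1,t_1),\dots,(x_m,t_m)$ in $\mathcal X\times\mathbb R$ are *shattered* if the vector $(1\{g(x_i)>t_i\})_{i\le m}$ takes all $2^m$ values as $g$ ranges over $\mathcal F$. The pseudo-dimension $\dim\mathcal F$ is the largest such $m$ [Pollard (1990)]. The points $x_i$ of a shattered family are necessarily distinct. We use four facts.

(a) The dimension does not increase if every $g$ is replaced by $x\mapsto\phi_x(g(x))$, where each $\phi_x$ is continuous and nondecreasing. This is immediate from the definition, and covers translation by a fixed function.

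(b) A linear space of dimension $D$ has pseudo-dimension at most $D$. This is classical.

(c) Sequences with at most $k$ nonzero terms have dimension at most $2k$. Among $2k+1$ pairs, either $k+1$ have $t_i\ge0$ or $k+1$ have $t_i<0$. In either case some pattern requires $k+1$ nonzero terms.

(d) Piecewise polynomials of degree less than $d$, on at most $k$ arbitrary intervals, have dimension less than $k(d+1)$. Divide $k(d+1)$ ordered points into $k$ consecutive groups. By (b), each group has a pattern that no single polynomial produces. Together these patterns require $k$ breaks.

### 2.2. *Least squares estimates.*

Put $\gamma(g)=\|g\|^2-2Y(g)$. In (1) this is the residual mean square, up to a term free of $g$.

Given models $\mathcal F_1\subset\mathcal F_2\subset\cdots$ and a penalty $\operatorname{pen}(k)$, a *penalized least squares estimate* is a measurable choice of $\hat k$ and $\hat f\in\mathcal F_{\hat k}$ that minimizes $\gamma(g)+\operatorname{pen}(k)$ over $k\ge1$ and $g\in\mathcal F_k$, to within $\lambda_1$. For a single model the penalty plays no role, and we speak of a least squares estimate. Write $d(f,\mathcal F)=\inf_{g\in\mathcal F}\|g-f\|$.

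### 2.3. *Bounds on the risk.*

**THEOREM 1.** *There are absolute constants $\kappa$ and $C$ with the following property. Suppose that $\Gamma(1)<\infty$, that $\dim\mathcal F_k\le D_k$ for positive integers $D_k$, and that $\operatorname{pen}(k)\ge\kappa\Gamma(D_k)$. Then, for every $f\in L^2(\mu)$,*

$$E\|\hat f-f\|^2\le\inf_k\{3d^2(f,\mathcal F_k)+C\operatorname{pen}(k)\}.$$

*In particular, a least squares estimate over any model $\mathcal F$ of dimension at most $D$ has risk at most $3d^2(f,\mathcal F)+C\kappa\Gamma(D)$.*

The model need not be bounded, convex or locally compact. To see that the bound is sharp, define

$$R^*(D)=\sup_{\dim\mathcal F\le D}\ \inf_{\hat f}\ \sup_{f\in\mathcal F}E\|\hat f-f\|^2.$$

Let $R_{\rm lin}(D)$ be the same supremum over linear spaces of dimension at most $D$. Then

$$R_{\rm lin}(D)=\lambda_1+\dots+\lambda_D.$$

Indeed, by Ky Fan's maximum principle, projection on any such space has at most this risk, and it is the minimax risk for the span of $e_1,\dots,e_D$.

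**THEOREM 2.** *Suppose that we observe $y_i=\theta_i+\sqrt{\lambda_i}z_i$, for finitely or infinitely many $i$, with squared $\ell^2$ loss. There are absolute constants $c,C>0$ such that, for all $D\ge1$,*

$$c\,\Gamma(D)\le R^*(D)\le C\,\Gamma(D).$$

*In particular, $R^*(D)$ is finite if and only if $\sum_i\lambda_i/i<\infty$.*

Thus (4) cannot be improved by any bound that depends only on $D$ and the eigenvalues. The last condition says that the covariance belongs to the Matsaev ideal [Gohberg and Krein (1969)]. It is much weaker than the trace condition that would place the noise in $\ell^2$.

## 3. Nonparametric regression and fractional Gaussian noise.

### 3.1. *Stationary Gaussian errors.*

Suppose that the errors in (1) have a spectral density $h$, normalized by

$$\operatorname{Cov}(\varepsilon_0,\varepsilon_k)=\int_0^1\cos(\pi ku)\,h(u)\,du.$$

Put

$$G_h(a)=\int_0^1h(u)\min(1,a/u)\,du.$$

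The lower bound uses the following condition.

**(S)** We have $c_1h_0\le h\le c_2h_0$, where $c_1,c_2>0$, the function $h_0$ is positive and nonincreasing on $(0,1]$, and $u^\beta h_0(u)$ is nondecreasing for some $\beta\in[0,1)$.

**THEOREM 3.** *Let the errors in* (1) *be stationary and Gaussian.*

(i) *If $h\le h_0$ with $h_0$ nonincreasing, then $\Gamma(D)\le G_{h_0}(D/n)$.*

(ii) *Under* (S), *for $1\le D\le n/2$,*

$$R^*(D)\asymp G_h(D/n),\qquad R_{\rm lin}(D)\asymp (D/n)\,h_0(D/n),$$

*with constants depending only on $c_1$, $c_2$ and $\beta$.*

(iii) *Under* (S), *the ratio $R^*(D)/R_{\rm lin}(D)$ is bounded over all $1\le D\le n/2$ if and only if, for some $c,\eta>0$,*

$$h_0(v)\ge c\,(u/v)^\eta h_0(u)\qquad\text{for all }0<v\le u\le1.$$

Part (iii) says that, within the class (S), nonlinearity is free exactly when the spectrum has a pole of positive order. With $a=D/n$, three examples are as follows.

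| Order of $h(u)$ | Worst linear space | Worst model |
|---|---|---|
| $1$ | $a$ | $a\log(e/a)$ |
| $\log(e/u)$ | $a\log(e/a)$ | $a\log^2(e/a)$ |
| $u^{\alpha-1}$, $0<\alpha<1$ | $a^\alpha$ | $a^\alpha$ |

The last row includes discrete fractional Gaussian noise and fractionally integrated white noise. Whenever $h(u)\le Cu^{\alpha-1}$, fact (d) shows that fitting $k$ polynomial pieces of fixed degree with free break points costs $O((k/n)^\alpha)$. A sufficiently large multiple of $(k/n)^\alpha$ serves as the penalty for choosing $k$.

### 3.2. *One threshold for all levels.*

Consider model (2). Let $(\psi_l)$ be any orthonormal basis of $L^2[0,1]$, and put $\theta_l=\int\psi_lf$ and $y_l=\int\psi_l\,dY$. Order the coefficients by size, so that $|y|_{(1)}\ge|y|_{(2)}\ge\cdots$, and order the $\theta_l$ likewise. Define

$$\hat k=\arg\max_{k\ge1}\Big\{\sum_{i\le k}|y|_{(i)}^2-\kappa_H(\epsilon^2k)^\alpha\Big\},\qquad 
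\hat f=\sum_l y_l\,1\{|y_l|\ge|y|_{(\hat k)}\}\,\psi_l.\tag{6}$$

This is hard thresholding with a single threshold. Rules of this form, with other penalties, were studied for white noise by Birgé and Massart (2001) and by Abramovich, Benjamini, Donoho and Johnstone (2006).

**COROLLARY 1.** *In model* (2), *$R^*(D)\asymp R_{\rm lin}(D)\asymp(\epsilon^2D)^\alpha$, with constants depending only on $H$. If $\kappa_H$ is a sufficiently large constant depending only on $H$, then* (6) *is almost surely well defined, and for every $f\in L^2[0,1]$,*

$$E\|\hat f-f\|^2\le C_H\min_{k\ge1}\Big\{\sum_{i>k}|\theta|_{(i)}^2+(\epsilon^2k)^\alpha\Big\}.\tag{7}$$

*Hence, for all $\sigma,L>0$, its risk is $O(\epsilon^{2r})$ as $\epsilon\to0$, uniformly over the noncompact set*

$$\{f:\ |\theta|_{(i)}\le Li^{-\sigma-1/2}\text{ for all }i\}.\tag{8}$$

*For the wavelet bases of Wang* (1996), *the estimate attains the minimax rate* (3) *over every ball of $B^\sigma_{p,q}$ with $\sigma>(1/p-1/2)_+$, or with $\sigma=1/p-1/2>0$ and $q\le p$.*

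The estimate uses neither the smoothness of $f$, nor the level of a coefficient, nor a finest level. By contrast, thresholds equal to a fixed multiple of each coefficient's standard deviation have infinite risk at $f=0$ unless the fine levels are discarded, since the variances are not summable.

### 3.3. *Non-Gaussian errors.*

Now let the errors in (1) be a linear process

$$\varepsilon_i=\sum_{k\in\mathbb Z}a_{i-k}\eta_k,\qquad |a_k|\le A(1+|k|)^{-(1+\alpha)/2},\qquad 0<\alpha<1.\tag{9}$$

The $a_k$ are not all zero, and the $\eta_k$ are i.i.d. with mean $0$ and finite variance. Here a least squares estimate is one that minimizes the residual mean square to within $n^{-\alpha}$.

**THEOREM 4.** *Under* (9), *the following are equivalent.*

(i) $\sup_{t>0}t^{2/(1-\alpha)}P(|\eta_0|>t)<\infty$.

(ii) *There is a constant $C$ such that, for all $n$, $D\ge1$ and $f$, every least squares estimate over every model $\mathcal F$ of dimension at most $D$ satisfies*

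$$E\|\hat f-f\|^2\le3d^2(f,\mathcal F)+C(D/n)^\alpha.$$

For the effect of heavy tails on least squares with independent errors, see Han and Wellner (2019) and Kuchibhotla and Patra (2022).

## 4. The upper bound.

In Sections 4.1 and 4.2 all constants are absolute. We use two published results.

*Haussler's bound* [Haussler (1995), Corollary 3]. Let a class of $[0,1]$-valued functions have pseudo-dimension at most $D$, let $Q$ be a probability measure, and let $0<\delta\le1$. Then the class can be covered by at most $e(D+1)(2e/\delta)^D$ balls of radius $\delta$ in $L^1(Q)$, with centers in the class.

*Gaussian concentration* [Borell (1975)]. Let $S$ be the supremum of a countable centered Gaussian family with variances at most $v$, and let $ES<\infty$. Then $P(S>ES+u)\le e^{-u^2/(2v)}$ for $u>0$.

### 4.1. *One block of eigenvectors.*

**LEMMA 1.** *Let $K\ge2$. Let $I$ be a nonempty set of at most $KD$ indices, with $\lambda_i\le\lambda$ for $i\in I$. Put $\xi=\sum_{i\in I}\sqrt{\lambda_i}z_ie_i$, and let $P$ be the projection on the span of $(e_i)_{i\in I}$. Let $\mathcal G$ be a finite model in the unit ball, with $\dim\mathcal G\le D$. Then there is a random variable $Z\ge0$ such that*

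$$EZ^2\le C\lambda D\log K,\qquad |\langle\xi,g\rangle|\le Z\,(\|Pg\|+1/K)\quad\text{for all }g\in\mathcal G.$$

**PROOF.** By scaling, take $\lambda=1$. Put $s=(\sum_{i\in I}e_i^2)^{1/2}$, so that $\int s^2d\mu=|I|\le KD$. The function $\xi$ vanishes where $s=0$. Elsewhere, $\xi(x)/s(x)$ is centered normal with variance at most $1$. Let $M=K^3/\sqrt D$, and write

$$g^\flat=\max\{-Ms,\min(g,Ms)\},\qquad g^\sharp=g-g^\flat.$$

*The large parts.* We have $|g^\sharp|\le|g|1_A$, where $A=\{|g|>Ms\}$, and $\int_As^2d\mu\le M^{-2}$. Put

$$U=\Big(\int_{s>0}(\xi/s)^4s^2\,d\mu\Big)^{1/2}.$$

Then $EU\le\sqrt{3KD}$. Two applications of the Cauchy–Schwarz inequality give, for all $g\in\mathcal G$,

$$\langle\xi,g^\sharp\rangle^2\le\int_A\xi^2d\mu\le U/M.\tag{10}$$

*The truncated parts.* By fact (a), the functions $g^\flat/s$ on $\{s>0\}$ form a class of dimension at most $D$, with values in $[-M,M]$. Rescale them to $[0,1]$, and apply Haussler's bound with $dQ=s^2d\mu/|I|$ and $\delta=K^{-10}$. For functions bounded by $1$ in absolute value, the $L^2(Q)$ norm is at most the square root of the $L^1(Q)$ norm. We therefore obtain a partition of $\mathcal G$ into $N$ cells, with $\log(2N)\le CD\log K$, such that within each cell

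$$\|g_1^\flat-g_2^\flat\|\le4M\sqrt{\delta|I|}\le4K^{-3/2}.\tag{11}$$

*Representatives.* In each cell choose a member that minimizes $\|Pg\|$, and let $\pi g$ be the member chosen in the cell of $g$. Put

$$Z_0=\max_{g\in\mathcal G}\frac{|\langle\xi,\pi g\rangle|}{\|P\pi g\|},$$

with $0/0=0$. This is a maximum of the absolute values of $N$ centered normal variables with variances at most $1$. Hence $EZ_0^2\le CD\log K$.

Now

$$g=\pi g+\{g^\flat-(\pi g)^\flat\}+g^\sharp-(\pi g)^\sharp.$$

By (10), (11) and $\|P\pi g\|\le\|Pg\|$,

$$|\langle\xi,g\rangle|\le Z_0\|Pg\|+4K^{-3/2}\|\xi\|+2\sqrt{U/M}.$$

Take $Z=Z_0+4K^{-1/2}\|\xi\|+2K\sqrt{U/M}$. Since $E\|\xi\|^2\le KD$ and $K^2EU/M\le2D$, the lemma follows. □

### 4.2. *The whole spectrum.*

**LEMMA 2.** *If $\dim\mathcal G\le D$ and $\rho>0$, then*

$$E\sup_{g\in\mathcal G,\ \|g\|\le\rho}|W(g)|\le C_0\,\rho\sqrt{\Gamma(D)}.$$

**PROOF.** By scaling and monotone convergence, assume that $\rho=1$ and that $\mathcal G$ is a finite subset of the unit ball. Put $K_{-1}=1$ and $K_j=2^{2^j}$ for $j\ge0$. Divide the indices into the blocks

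$$I_0=\{i\le2D\},\qquad I_j=\{K_{j-1}D<i\le K_jD\},\quad j\ge1,$$

and ignore blocks that contain no eigenvector. Let $\xi_j$ and $P_j$ be the corresponding noises and projections. For the first block, $E\|\xi_0\|^2\le2\Gamma(D)$.

For $j\ge1$, Lemma 1 supplies $Z_j$ with $EZ_j^2\le CD2^j\lambda_{K_{j-1}D}$. The sum of $1/i$ over $K_{j-2}D<i\le K_{j-1}D$ is at least $2^{j-3}$. Since the eigenvalues decrease,

$$D2^j\lambda_{K_{j-1}D}\le8\sum_{K_{j-2}D<i\le K_{j-1}D}\lambda_iD/i.$$

Thus $\sum_jEZ_j^2\le C\Gamma(D)$. Finally, $\sum_j\|P_jg\|^2\le1$ and $\sum_jK_j^{-2}\le1$, so

$$|W(g)|\le\|\xi_0\|+\sum_{j\ge1}Z_j(\|P_jg\|+1/K_j)\le\|\xi_0\|+2\Big(\sum_{j\ge1}Z_j^2\Big)^{1/2}.$$

Taking expectations completes the proof. □

Define

$$\Phi(\mathcal G)=\sup_{g\in\mathcal G}\{2W(g)-\tfrac14\|g\|^2\}.$$

**LEMMA 3.** *There is a constant $C_1\ge2^{13}$ such that, if $\dim\mathcal G\le D$ and $t\ge C_1\Gamma(D)$, then*

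$$P\{\Phi(\mathcal G)>t\}\le2\exp\{-t/(2^{13}\lambda_1)\}.$$

*In particular, $E\Phi(\mathcal G)_+\le C\Gamma(D)$.*

**PROOF.** Put $\rho_l=2^l\sqrt t$ for $l\ge0$. Let $S_l$ be the supremum in Lemma 2 with $\rho=\rho_l$. Suppose that $2W(g)>t+\|g\|^2/4$, and take the least $l$ with $\|g\|\le\rho_l$. Then $S_l>\rho_l^2/32$.

If $C_1\ge(64C_0)^2$, Lemma 2 gives $ES_l\le\rho_l^2/64$. The variances involved are at most $\lambda_1\rho_l^2$. By Gaussian concentration,

$$P(S_l>\rho_l^2/32)\le\exp\{-4^lt/(2^{13}\lambda_1)\}.$$

Sum over $l$, using $t\ge C_1\Gamma(D)\ge2^{13}\lambda_1$. □

**PROOF OF THEOREM 1.** Take $\kappa=2C_1$, and fix $k_0$ and $f_0\in\mathcal F_{k_0}$. For $m\ge0$, let $\mathcal H_m$ be the union of the models $\mathcal F_k$ with $\Gamma(D_k)\le2^m\lambda_1$. Every finite subset of $\mathcal H_m$ lies in one of these models. By fact (a), the tail bound of Lemma 3 therefore holds for $\mathcal H_m-f_0$ when $t\ge C_12^m\lambda_1$. Consequently

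$$V=\sum_{m\ge0}\{\Phi(\mathcal H_m-f_0)-C_12^m\lambda_1\}_+$$

satisfies $EV\le C\lambda_1$, where empty unions contribute $0$.

For each $k$, the least $m$ with $\Gamma(D_k)\le2^m\lambda_1$ satisfies $2^m\lambda_1\le2\Gamma(D_k)$. Hence

$$\Phi(\mathcal F_k-f_0)\le\kappa\Gamma(D_k)+V\qquad\text{for all }k.\tag{12}$$

Since $\gamma(g)=\|g-f\|^2-\|f\|^2-2W(g)$, this shows that the penalized criterion is almost surely bounded below. The definition of $\hat f$ and (12) give

$$\begin{aligned}\|\hat f-f\|^2&\le\|f_0-f\|^2+2W(\hat f-f_0)+\operatorname{pen}(k_0)-\operatorname{pen}(\hat k)+\lambda_1\\
&\le\|f_0-f\|^2+\tfrac14\|\hat f-f_0\|^2+\operatorname{pen}(k_0)+V+\lambda_1.\end{aligned}$$

Now use $\frac14\|\hat f-f_0\|^2\le\frac12\|\hat f-f\|^2+\frac12\|f_0-f\|^2$ to obtain

$$\|\hat f-f\|^2\le3\|f_0-f\|^2+2\{\operatorname{pen}(k_0)+V+\lambda_1\}.$$

Take expectations, note that $\lambda_1\le\operatorname{pen}(k_0)$, and optimize over $k_0$ and $f_0$. □

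### 4.3. *Eigenvalues of long-memory noise.*

For $g\in\mathbb R^n$, write $|g|$ for the Euclidean norm and $\tilde g(u)=\sum_kg_ke^{\mathrm i\pi ku}$. Then

$$\int_0^1|\tilde g|^2=|g|^2,\qquad g^T\Sigma g=\int_0^1|\tilde g|^2h.$$

**PROOF OF THEOREM 3(i).** Let $g_1,\dots,g_m$ be orthonormal in $\mathbb R^n$. The function $\sum_l|\tilde g_l|^2$ has integral $m$, and by Bessel's inequality it is at most $n$. As $h_0$ is nonincreasing, Ky Fan's principle gives

$$\lambda_1+\dots+\lambda_m\le\int_0^{m/n}h_0,\qquad m\le n.\tag{13}$$

The weights $\min(1,D/i)$ are nonincreasing, so summation by parts yields

$$\Gamma(D)\le\sum_{i\le n}\min(1,D/i)\int_{(i-1)/n}^{i/n}h_0\le G_{h_0}(D/n).\qquad\square$$

**PROOF OF COROLLARY 1.** Constants may now depend on $H$. The covariance operator in (2) has a kernel proportional to $\epsilon^{2\alpha}|x-x'|^{-\alpha}$, and is compact. With $\tilde g(u)=\int_0^1g(x)e^{\mathrm iux}dx$,

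$$\operatorname{Var}W(g)=c_H\epsilon^{2\alpha}\int_{\mathbb R}|\tilde g(u)|^2|u|^{\alpha-1}du.$$

For $m$ orthonormal functions, $\sum_l|\tilde g_l|^2$ is at most $1$ and has integral $2\pi m$. As in (13), it follows that $\sum_{i\le m}\lambda_i\le C(\epsilon^2m)^\alpha$. The normalized indicators of $m$ equal intervals give the reverse inequality, with another constant. Thus $\lambda_i\le C\epsilon^{2\alpha}i^{\alpha-1}$ and $\Gamma(D)\asymp(\epsilon^2D)^\alpha$. With Theorem 1, this proves the first assertion.

Pass to the coefficients, and let $\mathcal F_k$ consist of the sequences with at most $k$ nonzero terms. By fact (c) we may take $D_k=2k$. Choose $\kappa_H$ so that $\kappa_H(\epsilon^2k)^\alpha\ge2\kappa\Gamma(2k)$ for all $k$.

By Ky Fan's principle, the $i$th largest variance among the $y_l$ is at most $C\epsilon^{2\alpha}i^{\alpha-1}$. The Borel–Cantelli lemma then gives $y_l\to0$ almost surely, so the coefficients can be ordered. Ties have probability $0$, because the covariance is nondegenerate. The minimum of $\gamma$ over $\mathcal F_k$ is $-\sum_{i\le k}|y|_{(i)}^2$, and it is attained by keeping the $k$ largest coefficients. By (12) with $f_0=0$,

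$$\sum_{i\le k}|y|_{(i)}^2\le\tfrac43\|f\|^2+\kappa\Gamma(2k)+V.$$

So the criterion in (6) tends to $-\infty$, and its maximum is attained. Theorem 1 now gives (7). On the set (8), the first term in (7) is $O(k^{-2\sigma})$, and the choice $k\asymp\epsilon^{-2\alpha/(2\sigma+\alpha)}$ gives the rate (3).

It remains to recall why the Besov balls lie in sets of the form (8). On such a ball, the $O(2^j)$ coefficients at level $j$ have $\ell^p$ norm at most $C2^{-j(\sigma+1/2-1/p)}$. The case $p=\infty$ is contained in the case $p=2$, $q=\infty$. If $p<\infty$ and $\sigma>(1/p-1/2)_+$, the number of coefficients exceeding $t$ in absolute value is at most

$$C\sum_j\min\{2^j,\ t^{-p}2^{-jp(\sigma+1/2-1/p)}\}\le C't^{-1/(\sigma+1/2)},\qquad 0<t\le1.$$

If $\sigma=1/p-1/2$ and $q\le p$, the whole sequence is bounded in $\ell^p$, and $1/p=\sigma+1/2$. The matching lower bound is Theorem 1 of Wang (1996). □

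## 5. The lower bounds.

### 5.1. *Paths in a tree.*

Fix $J\ge1$ and $v_0,\dots,v_{J-1}>0$. A *node* of depth $k$, $0\le k<J$, is a word $w\in\{-1,1\}^k$. For a *path* $\omega\in\{-1,1\}^J$, define

$$\theta^\omega_w=\begin{cases}\frac14\sqrt{v_k}\,\omega_{k+1},&\text{if }w=(\omega_1,\dots,\omega_k),\\0,&\text{otherwise.}\end{cases}\tag{14}$$

**LEMMA 4.** *Suppose that $\omega$ is uniformly distributed, and that each $\theta^\omega_w$ is observed with independent normal noise, of variance $v_k$ at depth $k$. Then the Bayes risk for the loss $\sum_w(\hat\theta_w-\theta_w^\omega)^2$ is at least $\frac1{32}\sum_kv_k$.*

**PROOF.** We bound the risk at each depth $k$ separately. Reveal $w=(\omega_1,\dots,\omega_k)$, which can only reduce this risk. Only the observations in the subtree rooted at $w$ then carry information on $\omega_{k+1}$. Let $P_\pm$ be their laws given $\omega_{k+1}=\pm1$, and let $P_0$ be the law of pure noise.

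Take two independent continuations of $w$, with the same value of $\omega_{k+1}$. Let $L\ge1$ be the number of consecutive letters, starting from position $k+1$, on which they agree. Then $P(L\ge l)\le2^{1-l}$. After division by the standard deviations, the two mean vectors on the subtree have inner product at most $L/16$. The usual formula for the second moment of a Gaussian mixture gives

$$1+\chi^2(P_\pm,P_0)\le Ee^{L/16}\le\frac{e^{1/16}}{2-e^{1/16}}<\frac54.$$

Each of $P_\pm$ is therefore within total variation distance $1/4$ of $P_0$, so $\int\min(dP_+,dP_-)\ge1/2$. Since $\theta^\omega_w=\pm\sqrt{v_k}/4$, its Bayes risk is at least $(v_k/16)\int\min(dP_+,dP_-)\ge v_k/32$. □

A *cylinder* is the set of paths that begin with a given word. Two cylinders are nested or disjoint. Hence two sets, each of which is a cylinder or the complement of one, never divide the paths into four nonempty classes. This will bound the dimension of our models.

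**PROOF OF THEOREM 2.** The upper bound follows from Theorem 1. For the lower bound, put $v_k=\lambda_{D2^{k+1}}$, and take any $J$ with $v_{J-1}>0$. Place $D$ copies of the tree on the coordinates, with the nodes of depth $k$ at the indices $D(2^k-1)<i\le D(2^{k+1}-1)$. Let $\mathcal F$ consist of the sequences obtained by choosing a path in each tree, using (14), and putting $0$ elsewhere.

For a node $w$ and a number $t$, the set $\{\omega:\theta_w^\omega>t\}$ is a cylinder or the complement of one. A shattered family thus contains at most one pair from each tree, and $\dim\mathcal F\le D$.

The variances at depth $k$ are at least $v_k$, and reducing them to $v_k$ cannot increase the minimax risk. Taking the $D$ paths to be independent and applying Lemma 4, we obtain

$$R^*(D)\ge\frac D{32}\sum_{k\ge0}\lambda_{D2^{k+1}},$$

after letting $J$ increase. Also $R^*(D)\ge\sum_{i\le D}\lambda_i$. Grouping the terms of (4) dyadically gives

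$$\Gamma(D)\le2\sum_{i\le D}\lambda_i+D\sum_{k\ge0}\lambda_{D2^{k+1}}\le34R^*(D).\qquad\square$$

### 5.2. *Near independence of Haar coefficients.*

For stationary errors the model must have small dimension as a class of functions of time. We obtain one by placing the tree on Haar vectors.

Assume (S), and put $\tau_j=h_0(2^{-j})$ for $j\ge0$, so that $\tau_j\le\tau_{j+1}\le2^\beta\tau_j$. Let $J=\lfloor\log_2(n/D)\rfloor\ge1$, and divide the first $D2^J$ design points into $D$ blocks of length $2^J$. For $1\le j\le J$, let $\psi_{jl}$ be the Haar vectors of unit Euclidean norm supported on the dyadic subintervals of length $2^j$ of these blocks. The next lemma is a discrete Haar version of the near independence property (17) of Wang (1996). Constants depend only on $c_1$, $c_2$ and $\beta$.

**LEMMA 5.** *For some $c>0$, the matrix $\Sigma-c\sum_{j,l}\tau_j\psi_{jl}\psi_{jl}^T$ is nonnegative definite.*

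**PROOF.** Let $g=\sum_jg_j$, where $g_j=\sum_l\theta_{jl}\psi_{jl}$. We first show that

$$\int_0^1|\tilde g|^2/h\le C\sum_j|g_j|^2/\tau_j.\tag{15}$$

We have $\tilde g_j(u)=\tilde\psi_{j0}(u)\,m_j(2^ju)$, where $m_j(v)=\sum_l\theta_{jl}e^{\mathrm i\pi lv}$. The integral of $|m_j|^2$ between any two consecutive integers is $|g_j|^2$. Summing a geometric series gives

$$|\tilde\psi_{j0}(u)|=2^{-j/2}\frac{|1-e^{\mathrm i\pi2^{j-1}u}|^2}{|1-e^{\mathrm i\pi u}|}\le C2^{j/2}\min\{2^ju,(2^ju)^{-1}\}.$$

On the band $B_k=(2^{-k-1},2^{-k}]$, $k\ge0$, it follows that

$$\int_{B_k}|\tilde g_j|^2\le C4^{-|j-k|}\max(1,2^{j-k})|g_j|^2\le C2^{-|j-k|}|g_j|^2.$$

On this band $h\ge c_1\tau_k\ge c_12^{-\beta|j-k|}\tau_j$. Therefore

$$\Big(\int_{B_k}|\tilde g|^2/h\Big)^{1/2}\le C\sum_j2^{-(1-\beta)|j-k|/2}\,|g_j|/\sqrt{\tau_j}.$$

Squaring, summing over $k$ and using Young's convolution inequality proves (15).

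For $b\in\mathbb R^n$, Parseval's identity, the Cauchy–Schwarz inequality and (15) give

$$(b^Tg)^2\le C\,(b^T\Sigma b)\sum_{j,l}\theta_{jl}^2/\tau_j.$$

The choice $\theta_{jl}=\tau_j\,b^T\psi_{jl}$ yields $\sum_{j,l}\tau_j(b^T\psi_{jl})^2\le C\,b^T\Sigma b$. □

**PROOF OF THEOREM 3(ii) AND (iii).** By Lemma 5, the errors have the law of $\sum\sqrt{c\tau_j}\,z_{jl}\psi_{jl}$ plus an independent Gaussian vector. Removing that vector cannot increase the minimax risk. We may therefore assume that the Haar coefficients are observed with independent noise.

Within one block, identify the points with words of length $J$, and the dyadic intervals of length $2^{J-k}$ with the nodes $w$ of depth $k$. Let $\psi_w$ be the corresponding Haar vector, taken to be positive on the half labeled $1$. Put $v_k=c\tau_{J-k}$ and $f^\omega=\sum_w\theta^\omega_w\psi_w$.

If the word $x$ agrees with $\omega$ in exactly its first $l$ letters, then

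$$f^\omega(x)=b_0+\dots+b_{l-1}-b_l,$$

where $b_k=\frac14\sqrt{v_k}\,2^{(k-J)/2}$ for $k<J$ and $b_J=0$. Since $v_k$ is nonincreasing, $b_{l+1}\le\sqrt2\,b_l$. The increments $2b_l-b_{l+1}$ are thus positive, and $f^\omega(x)$ increases with $l$. So $\{\omega:f^\omega(x)>t\}$ is a cylinder or is empty.

Choosing a path in each block, and putting $0$ outside the blocks, gives a model of dimension at most $D$. With $a=D/n$, Lemma 4 yields

$$R^*(D)\ge c\,a\sum_{j=1}^J\tau_j.$$

On the other hand, $2^{-J-1}<a\le2^{-J}$, and (S) gives

$$G_{h_0}(a)\le\int_0^{2^{-J}}h_0+a\sum_{j=1}^J\tau_j\le\Big(\frac2{1-\beta}+1\Big)a\sum_{j=1}^J\tau_j.$$

Together with Theorem 1 and part (i), this proves $R^*(D)\asymp G_h(a)\asymp a\sum_{j\le J}\tau_j$.

Next, (13) gives $R_{\rm lin}(D)\le Ca\,h_0(a)$. Lemma 5, applied to the $D$ coarsest Haar vectors, gives $R_{\rm lin}(D)\ge ca\tau_J$. Since $\tau_J\asymp h_0(a)$, part (ii) follows.

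The ratio in (iii) is therefore bounded if and only if $T_J:=\sum_{j=1}^J\tau_j\le C\tau_J$ for all $J$ and some $C>1$. In that case $T_{J-1}\le(1-1/C)T_J$, and so

$$\tau_j\le C(1-1/C)^{J-j}\tau_J\qquad\text{for }j\le J.$$

Conversely, any such geometric bound implies $T_J\le C'\tau_J$. As $h_0$ varies by a factor of at most $2$ on each band $B_k$, a geometric bound is equivalent to the condition in (iii). □

## 6. Linear processes.

The idea is to condition on the sizes of the innovations and apply the Gaussian bound to the resulting random covariance. The estimate that is needed is a random analogue of the inequality of Cwikel (1977), and we prove it directly. Constants in this section may depend on $\alpha$, on the coefficients and on the law of the innovations.

For a matrix $T$ with $n$ rows, let $\|T\|_{(m)}^2$ be the sum of the squares of its $m$ largest singular values. Then $\|T\|_{(m)}$ is the maximum of the Hilbert–Schmidt norm $\|PT\|_{\rm HS}$ over projections $P$ of rank $m$, so it is a norm.

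**LEMMA 6.** *Let $\nu=1/(1-\alpha)$, and let the $\zeta_k$ be i.i.d. with $P(\zeta_0^2>t)\le Ct^{-\nu}$. Put $T=(a_{i-k}\zeta_k)_{1\le i\le n,\,k\in\mathbb Z}$, with $a_k$ as in* (9). *Then*

$$E\|T\|_{(m)}^2\le Cm^\alpha n^{1-\alpha},\qquad 1\le m\le n.$$

**PROOF.** Put $N=n/m$ and $\Theta=N^{1-\alpha}$. The bound to be proved is $Cm\Theta$. Write $T=\sum_bT_b$ over $b=1,2,4,\dots$, where $T_b$ retains the entries with $b\le1+|i-k|<2b$. The squares of the corresponding coefficients $a_{i-k}$ sum to at most $Cb^{-\alpha}$ in each row and in each column.

For $b>N$ we simply use

$$E\|T_b\|_{\rm HS}^2\le Cnb^{-\alpha}=Cm\Theta\,(N/b)^\alpha.\tag{16}$$

For $b\le N$, write $T_b=T_b'+T_b''$, where $T_b'$ retains the columns with $\zeta_k^2\le\Theta$. Since $\nu>1$ and $\Theta^\nu=N$,

$$E\|T_b''\|_{\rm HS}^2\le Cnb^{-\alpha}\Theta^{1-\nu}=Cm\Theta\,b^{-\alpha}.\tag{17}$$

Divide the columns of $T_b'$ into consecutive groups $B$ of length $b$. Only $O(n/b)$ groups can be nonzero, and sums over $B$ refer to these. The submatrix formed by $B$ has squared Hilbert–Schmidt norm at most $Cb^{-\alpha}S_B$, where

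$$S_B=\sum_{k\in B}\zeta_k^2\,1\{\zeta_k^2\le\Theta\}.$$

Groups that are five or more places apart are supported on disjoint sets of rows. So $T_b'$ is a sum of five block diagonal matrices. The $m$ largest singular values of each come from at most $m$ blocks. With $q=2\nu$, Hölder's inequality gives

$$\|T_b'\|_{(m)}^2\le Cb^{-\alpha}m^{1-1/q}\Big(\sum_BS_B^q\Big)^{1/q}.$$

For independent nonnegative variables and $q\ge1$, the inequality of Rosenthal (1970) states that $E(\sum X_k)^q\le C_q\{(\sum EX_k)^q+\sum EX_k^q\}$. It gives $ES_B^q\le C(b^q+b\Theta^{q-\nu})$. By Jensen's inequality,

$$E\|T_b'\|_{(m)}^2\le Cb^{-\alpha}m^{1-1/q}(nb^{q-1}+m\Theta^q)^{1/q}\le Cm\Theta\{(b/N)^{(1-\alpha)/2}+b^{-\alpha}\}.\tag{18}$$

The square roots of the bounds (16)–(18), summed over their ranges of dyadic $b$, total at most $C\sqrt{m\Theta}$. Minkowski's inequality completes the proof. □

**PROOF OF THEOREM 4.** Let $(\eta_k')$ be an independent copy of $(\eta_k)$. Put $\bar\eta_k=\eta_k-\eta_k'$, and let $\bar\varepsilon$ be the linear process with these symmetric innovations.

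Assume (i). Fix $f_0\in\mathcal F$, and for $\xi\in\mathbb R^n$ put

$$\Psi(\xi)=\sup_{g\in\mathcal F-f_0}\{2\langle\xi,g\rangle-\tfrac14\|g\|^2\}.$$

This function is convex, and $0\le\Psi(\xi)\le4\|\xi\|^2$. As in the proof of Theorem 1,

$$\|\hat f-f\|^2\le3\|f_0-f\|^2+2\Psi(\varepsilon)+2n^{-\alpha}.$$

Let $\zeta_k=\sqrt{\pi/2}\,|\bar\eta_k|$, and let $z=(z_k)$ be standard normal variables, independent of each other and of $\zeta$. The conditional mean of $Tz$, given $\zeta$ and the signs of the $z_k$, has the law of $(\bar\varepsilon_i)_{i\le n}$. Two applications of Jensen's inequality give

$$E\Psi(\varepsilon)\le E\Psi(\bar\varepsilon)\le E\Psi(Tz).$$

Given $\zeta$, the vector $Tz$ is Gaussian, and its eigenvalues in the sense of (5) satisfy $\lambda_i\le\|T\|_{(i)}^2/(ni)$. By Lemma 6, $E\lambda_i\le Cn^{-\alpha}i^{\alpha-1}$. Applying Lemma 3 conditionally on $\zeta$, we obtain

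$$E\Psi(Tz)\le Cn^{-\alpha}\sum_ii^{\alpha-1}\min(1,D/i)\le C(D/n)^\alpha.$$

This proves (ii).

Conversely, assume (ii). Take $f=0$, and let $\mathcal F$ consist of the vectors with at most one nonzero coordinate, so that $\dim\mathcal F\le2$. The exact least squares estimate has loss $n^{-1}\max_{i\le n}\varepsilon_i^2$. Hence $E\max_{i\le n}|\bar\varepsilon_i|\le Cn^{(1-\alpha)/2}$.

Choose $l$ with $a_l\ne0$. Condition on all the $|\bar\eta_k|$, and select the index $i\le n$ that maximizes $|\bar\eta_{i-l}|$. Averaging over the signs of the other innovations shows that the conditional mean of $|\bar\varepsilon_i|$ is at least $|a_l\bar\eta_{i-l}|$. With Jensen's inequality once more,

$$E\max_{1\le k\le n}|\eta_k|\le E\max_{1\le k\le n}|\bar\eta_k|\le C'n^{(1-\alpha)/2}.$$

By Markov's inequality, $p_n=P\{|\eta_0|>2C'n^{(1-\alpha)/2}\}$ satisfies $(1-p_n)^n\ge1/2$. Thus $p_n\le(\log2)/n$ for every $n$, which is (i). □

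## 7. Discussion.

Long memory slows the rate of estimation, but it removes the extra cost of searching. The reason is visible in (4). A model of dimension $D$ can collect about $D$ times a typical eigenvalue from each dyadic block of the spectrum beyond index $D$, and for a suitable choice of coordinates a tree of paths does so. In white noise these contributions are equal, and their number is the logarithm. When the spectrum has a pole of positive order they decrease geometrically.

The results have the following limits.

- They determine orders, not constants. The lower bounds concern the worst model of a given dimension, and a particular model may be much easier.
- The penalty in Theorem 1 requires an upper bound on $\Gamma$. In (6), $H$ and $\epsilon$ are taken as known.
- The assumptions are on the spectrum or on the moving average coefficients. We make no claim under a bound on the correlations alone.
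- Theorem 4 concerns least squares over a single model. It does not exclude robust estimates that need fewer moments.
- Corollary 1 does not cover the whole of Wang's range. In particular, when $\alpha(1/p-1/2)<\sigma<1/p-1/2$ the Besov ball is not contained in $L^2$, and no estimate that keeps finitely many coefficients can have finite risk over it.
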